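\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,xcolor,hyperref}
\definecolor{shadecolor}{rgb}{0.9,0.9,0.9}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}

\title{Shared-Endpoint Correlations of Isotropic Gaussian Flows\\ in the Smoothness Limit: A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Importance Statement}

A flow on a graph may follow a ranking of the vertices, or it may circulate. Richland and Strang study a Gaussian model in which one correlation coefficient sets the expected balance between the two on a given graph. Their main general theorem predicts how this coefficient behaves as the vertices become similar, using only the number of derivatives of the function that generates the flow. For isotropic kernels and isotropic Gaussian attributes, we reduce this question to a ratio of two truncated moments. The reduction shortens the analysis. It also shows that, for functions that are not twice differentiable, counting derivatives does not determine the rate of convergence.

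\section{Abstract}

Let a flow function be the skew-symmetric part of a stationary, isotropic Gaussian process with a continuous kernel, evaluated at independent isotropic Gaussian attributes of relative spread $r$. We show that the distance from the shared-endpoint correlation $\rho(r)$ to $1/2$ is comparable to a ratio of two truncated spectral moments. The proof uses one $2\times2$ covariance determinant. It gives a short proof of the regularity theorem of Richland and Strang, in a corrected form. For mean-square regularity $\nu$, their conclusions $\rho\to1/2$ for $\nu>1$ and $1/2-\rho=\cO(r^2)$ for $\nu>2$ hold as stated. Their rates for $1\le\nu<2$ hold under the tail bound used in their proof, and can fail without it. At $\nu=2$, under the same bound, their rate omits a logarithm when there are at least two attributes. For $\nu<1$ the limit need not exist, even under that bound. We recover their rate, and identify the limit, when the kernel has an exact leading power with a quadratic remainder, in the sense of assumption (A3) below. This covers the Mat\'ern kernels.

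\section{Background}

\subsection{Edge Flows and Shared-Endpoint Correlations}

An edge flow is an alternating function on the edges of a graph. It splits orthogonally into a transitive part and a cyclic part \cite{JLYY}. In a trait-performance model \cite{SAT}, the vertices receive i.i.d.\ attributes in $\R^T$, and an edge whose endpoints have attributes $x$ and $y$ carries the flow $\cF(x,y)=-\cF(y,x)$. Let $X,Y,W$ be independent attributes, drawn independently of the random function $\cF$. Skew symmetry gives $\E[\cF(X,Y)\mid\cF]=0$, so the edge variance and the shared-endpoint correlation are
\begin{equation}\label{eq:def}
\sigma^2=\E[\cF(X,Y)^2],\qquad \rho=\sigma^{-2}\,\E[\cF(X,Y)\cF(X,W)].
\end{equation}
The expected squared size of the cyclic part is $\sigma^2(1-2\rho)$ times the dimension of the cycle space \cite{SAT}. Thus $1/2-\rho$ measures the departure from a perfect hierarchy.

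\subsection{Gaussian Processes}\label{sec:model}

Throughout, we use the difference of utilities model of \cite{RS}:
\[
\cF(x,y)=\cU(x,y)-\cU(y,x).
\]
Here $\cU$ is a centered, stationary, isotropic Gaussian process on $\R^{2T}$ whose kernel $\kappa$ is continuous and not constant. The attributes are Gaussian with covariance $\sigma_x^2I$. We write the kernel as
\begin{equation}\label{eq:kernel}
\kappa(z)=\kappa(0)\,\E\big[\exp\big(i\sqrt V\,\theta\cdot z/l\big)\big],
\end{equation}
where $l$ is a length scale, $V\ge0$ and $\theta\in\R^{2T}$ are independent, and $\PP(V>0)>0$. Either of two laws for $\theta$ is allowed.
\begin{enumerate}
\item If $\theta$ is standard Gaussian, then $\kappa(z)=\kappa(0)\E[e^{-V|z|^2/2l^2}]$ is a mixture of squared exponential (SE) kernels. This is the setting of \cite[Theorem 3]{RS}, and $V$ is the mixing variable used there. The Mat\'ern kernel of order $\nu$ has $V\sim\mathrm{Gamma}^{-1}(\nu,\nu)$.
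\item If $\theta$ is uniform on the unit sphere, then \eqref{eq:kernel} represents every continuous isotropic kernel \cite{Sch}. Indeed, by Bochner's theorem, $\kappa/\kappa(0)$ is the characteristic function of a rotation invariant random vector.
\end{enumerate}
The roughness is $r=\sigma_x/l$. The smoothness limit sends $r\to0$ with the law of $V$ fixed.

As in \cite{RS}, the fractional mean-square derivative $\partial^\alpha\cU$ exists when the spectral moment $\E\prod_j|\sqrt V\theta_j|^{2\alpha_j}$ is finite. This moment is a positive, finite multiple of $\E[V^{|\alpha|}]$. So $\cU$ has \emph{regularity} $\nu>0$, meaning that it has all derivatives of order below $\nu$ and none of order $\nu$ or more, exactly when $\E[V^\mu]$ is finite for $0<\mu<\nu$ and infinite for $\mu\ge\nu$.

\subsection{Regularity and Correlation}

Cebra and Strang \cite{CS} used local quadratic approximations to show that similar attributes produce nearly transitive flows when the flow function is smooth. Jeong, Volkov, and Strang \cite{JVS} study those approximations for Gaussian fields with four times differentiable kernels. Richland and Strang \cite{RS} address fractional regularity. For SE mixtures of regularity $\nu$, their Theorem 3 asserts that $\rho(r)$ tends to a limit $\rho_s\le1/2$, that $\rho_s=1/2$ when $\nu>1$, and that
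\begin{equation}\label{eq:printed}
\rho_s-\rho(r)=\begin{cases}
\cO(r^{2(1-\nu)})&\nu<1,\\
\cO(|\log r|^{-1})&\nu=1,\\
\cO(r^{2(\nu-1)})&1<\nu<2,\\
\cO(r^2)&\nu\ge2.
\end{cases}
\end{equation}

The only earlier argument we know is theirs. It starts from a mixture formula for $\rho$ and cuts each integral at $v=r^{-(2-\epsilon)}$. One piece is expanded in a power series, the other is estimated with a Pareto integral from their Mat\'ern analysis, and then $\epsilon$ is sent to zero. Along the way, regularity $\nu$ is taken to imply that $V$ has a density lying between two positive multiples of $v^{-\nu-1}$ for large $v$. Moment conditions do not imply such a bound, so it is an additional hypothesis.

\subsection{Outline and Aims}

We aim to prove this theorem by a simpler route. \textbf{It cannot be proved verbatim: under its stated hypotheses, \eqref{eq:printed} is false for every $\nu\le2$.} We prove the true clauses under the original hypotheses. For each remaining clause, we give a counterexample and prove a corrected statement.

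The whole proof is in Sections \ref{sec:compare} and \ref{sec:limits}. It starts from \eqref{eq:def} and \eqref{eq:kernel}, and uses no result from \cite{RS}. The idea is to subtract $\rho$ from $1/2$ \emph{before} averaging over frequencies. The integrands are then positive, so it is enough to know their orders of magnitude. Section \ref{sec:matern} treats Mat\'ern kernels, and Section \ref{sec:counter} gives the counterexamples.

The tools are classical. Averaging out one endpoint is Hoeffding's projection \cite{Hoe}, which was applied to $\rho$ in \cite{SAT}. Splitting a skew-symmetric function into pieces of rank two is familiar from the study of games \cite{BTPG}. Comparing a transform near zero with tails and truncated moments is standard in probability \cite{Fel,Pit}, as are log-periodic counterexamples \cite{BGT}.

\section{Results}

We write $a\asymp b$ when $a/b$ lies between two positive constants. The model of Section \ref{sec:model} is always in force. Table \ref{tab:assumptions} lists the further assumptions, which are invoked by name.

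\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\hline
&Assumption&Relation to \cite{RS}\\ \hline\hline
(A1)&$\cU$ has regularity $\nu$&stated hypothesis\\
(A2)&$\PP(V>v)\asymp v^{-\nu}$ as $v\to\infty$&follows from the density bound in their proof\\
(A3)&$0<\nu<1$, and $\psi(u)=cu^\nu+\cO(u)$ as $u\to0$, with $c>0$&added here\\ \hline
\end{tabular}
\caption{Assumptions. Here $\psi(u)=\E[1-e^{-uV}]$.}\label{tab:assumptions}
\end{table}

For an SE mixture, (A3) says that $\kappa(0)-\kappa(z)=c'|z|^{2\nu}+\cO(|z|^2)$ with $c'>0$. The leading power is known in spatial statistics as the principal irregular term \cite{Ste}.

\subsection{Correlation and Truncated Moments}\label{sec:compare}

Set
\[
s=r^2,\qquad M_j(s)=\E\big[\min(sV,1)^j\big],\qquad
k=\begin{cases}2&\text{if }T\ge2,\\3&\text{if }T=1.\end{cases}
\]

\begin{snugshade}
\begin{theorem}\label{thm:compare}
\textbf{[Truncated Moment Comparison]} In the model of Section \ref{sec:model}, for all $r>0$,
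\begin{equation}\label{eq:compare}
\frac12-\rho(r)\asymp\frac{M_k(s)}{M_1(s)},
\end{equation}
with constants that depend only on $T$. In particular, $\rho(r)<1/2$.
\end{theorem}
\end{snugshade}

\noindent\textbf{Proof:} Rescale and translate so that $\kappa(0)=l=1$ and $X,Y,W\sim\mathcal N(0,r^2I)$. Split $\theta=(\theta_1,\theta_2)\in\R^T\times\R^T$, and put
\[
A(x)=e^{i\sqrt V\theta_1\cdot x},\qquad B(x)=e^{i\sqrt V\theta_2\cdot x},\qquad f(x,y)=A(x)B(y)-A(y)B(x).
\]
Expanding both sides and using \eqref{eq:kernel} gives $\E[\cF(x,y)\cF(x',y')]=\E[f(x,y)\overline{f(x',y')}]$. So we may compute \eqref{eq:def} with $f$, averaging over the attributes first. Fix $(V,\theta)$ and let $t=sV$. The Gaussian characteristic function gives
\[
p=\E_X[A(X)]=e^{-t|\theta_1|^2/2},\quad
q=\E_X[B(X)]=e^{-t|\theta_2|^2/2},\quad
w=\E_X[A(X)\overline{B(X)}]=e^{-t|\theta_1-\theta_2|^2/2}.
\]
Since $|A|=|B|=1$,
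\begin{align*}
\E_{X,Y}|f(X,Y)|^2&=2(1-w^2),\\
\E_{X,Y,W}[f(X,Y)\overline{f(X,W)}]&=\E_X|qA(X)-pB(X)|^2=p^2+q^2-2pqw.
\end{align*}
Averaging over $(V,\theta)$,
\begin{equation}\label{eq:det}
\rho=\frac{\E[p^2+q^2-2pqw]}{2\,\E[1-w^2]},\qquad
1-2\rho=\frac{\E[\Delta]}{\E[1-w^2]},\qquad
\Delta=(1-p^2)(1-q^2)-(w-pq)^2.
\end{equation}
Let $N(t)=\E_\theta[\Delta]$ and $D(t)=\E_\theta[1-w^2]$. These functions do not depend on the law of $V$, and $1-2\rho=\E[N(sV)]/\E[D(sV)]$. It therefore suffices to show that
\begin{equation}\label{eq:shape}
N(t)\asymp\min(t,1)^k,\qquad D(t)\asymp\min(t,1)\qquad\text{for all }t>0.
\end{equation}

Almost surely, $0,\theta_1,\theta_2$ are distinct. By bounded convergence, $N$ and $D$ are continuous and tend to $1$ as $t\to\infty$. Both are positive for $t>0$. This is clear for $D$. For $N$, observe that $\Delta$ is the determinant of the covariance matrix of $(A(X),B(X))$. That matrix is positive definite, because the plane waves $1,A,B$ are linearly independent and $X$ has a positive density.

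It remains to check \eqref{eq:shape} as $t\to0$. We have $1-w^2=t|\theta_1-\theta_2|^2+\cO(t^2)$. Since $w=pq\,e^{t\theta_1\cdot\theta_2}$,
\begin{align*}
\Delta&=p^2q^2\Big[(e^{t|\theta_1|^2}-1)(e^{t|\theta_2|^2}-1)-(e^{t\theta_1\cdot\theta_2}-1)^2\Big]\\
&=\begin{cases}
\big(|\theta_1|^2|\theta_2|^2-(\theta_1\cdot\theta_2)^2\big)\,t^2+\cO(t^3)&\text{if }T\ge2,\\[2pt]
\tfrac12\theta_1^2\theta_2^2(\theta_1-\theta_2)^2\,t^3+\cO(t^4)&\text{if }T=1.
\end{cases}
\end{align*}
Each leading coefficient is positive almost surely. The expansions can be averaged over $\theta$, since every $t$-derivative of $p,q,w$ is bounded on $t\ge0$ by a polynomial in $\theta$. This proves \eqref{eq:shape}. $\blacksquare$

\medskip
For Gaussian $\theta$, the first formula in \eqref{eq:det} reduces to the mixture formula of \cite{RS}. The extra order of vanishing for $T=1$ was found for smooth flow functions in \cite{CS}.

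\subsection{Smoothness Limits}\label{sec:limits}

Let $S_1,S_2$ be independent $\chi^2(T)$ variables. For $0<\mu\le1$, define
\begin{equation}\label{eq:rhomu}
\rho_\mu=\frac{\E[(S_1+3S_2)^\mu]-\E[(2S_1)^\mu]}{\E[(4S_1)^\mu]}.
\end{equation}
This is continuous in $\mu$, and $\rho_1=1/2$.

\begin{snugshade}
\begin{theorem}\label{thm:main}
\textbf{[Regularity and Correlation, Corrected]} In the model of Section \ref{sec:model}, the following hold as $r\to0$.
\begin{enumerate}
\item[(a)] Assume (A1) with $\nu>1$. Then $\frac12-\rho(r)=\cO(r^{2(\mu-1)})$ for every $\mu\in(1,\nu)$ with $\mu\le k$. In particular, $\rho(r)\to\frac12$, and $\frac12-\rho(r)=\cO(r^2)$ if $\nu>2$.
\item[(b)] Assume (A1) with $1<\nu<k$. Then $\frac12-\rho(r)=\cO(r^{2(\nu-1)})$ if and only if $\PP(V>v)=\cO(v^{-\nu})$.
\item[(c)] Assume (A2). Then
\[
\frac12-\rho(r)\asymp\begin{cases}
1&\nu<1,\\
|\log r|^{-1}&\nu=1,\\
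r^{2(\nu-1)}&1<\nu<k,\\
r^{2(k-1)}|\log r|&\nu=k,\\
r^{2(k-1)}&\nu>k.
\end{cases}
\]
The last line needs only (A1).
\item[(d)] Assume (A3). Then $\rho(r)=\rho_\nu+\cO(r^{2(1-\nu)})$, and $\rho_\nu<\frac12$.
\end{enumerate}
\end{theorem}
\end{snugshade}

\noindent\textbf{Proof:} For $s\le1$ we have $s^jM_j(1)\le M_j(s)\le s^j\E[V^j]$. So (A1) gives $M_j(s)\asymp s^j$ whenever $j<\nu$. Also, by Fubini's theorem,
\begin{equation}\label{eq:layer}
M_j(s)=j\,s^j\int_0^{1/s}v^{j-1}\,\PP(V>v)\,dv.
\end{equation}
We insert these facts into \eqref{eq:compare}.

(a) Here $M_1(s)\asymp s$. Since $\min(t,1)^k\le t^\mu$, we have $M_k(s)\le s^\mu\E[V^\mu]$.

(b) The stated rate is equivalent to $M_k(s)=\cO(s^\nu)$. The tail bound implies this by \eqref{eq:layer}. Conversely, $\PP(V>1/s)\le M_k(s)$.

(c) By \eqref{eq:layer}, $M_j(s)$ is comparable to $s^\nu$, $s^j|\log s|$, or $s^j$, according as $\nu<j$, $\nu=j$, or $\nu>j$. Divide the case $j=k$ by the case $j=1$.

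(d) Put $Q_1=|\theta_1|^2$, $Q_2=|\theta_1-\theta_2|^2$, and $Q_3=\frac12(|\theta_1|^2+|\theta_2|^2+Q_2)$. Then $p^2=e^{-tQ_1}$, $w^2=e^{-tQ_2}$, and $pqw=e^{-tQ_3}$. Since $p$ and $q$ have the same law, averaging \eqref{eq:det} over $V$ first gives
\begin{equation}\label{eq:psi}
\rho(r)=\frac{\E[\psi(sQ_3)]-\E[\psi(sQ_1)]}{\E[\psi(sQ_2)]}.
\end{equation}
The bound $|\psi(u)-cu^\nu|\le Cu$ extends to all $u>0$, because $0\le\psi\le1$ and $\nu<1$. Hence $\E[\psi(sQ_j)]=cs^\nu\E[Q_j^\nu]+\cO(s)$, and
\[
\rho(r)=\frac{\E[Q_3^\nu]-\E[Q_1^\nu]}{\E[Q_2^\nu]}+\cO(s^{1-\nu}).
\]
This is the claimed rate. To identify the constant, we may take $\theta$ Gaussian, since an independent radial factor cancels from the ratio. Then $Q_1\sim\chi^2(T)$. With $S_1=|\theta_1+\theta_2|^2/2$ and $S_2=|\theta_1-\theta_2|^2/2$, we have $2Q_2=4S_2$ and $2Q_3=S_1+3S_2$. So the constant is $\rho_\nu$. Finally, $N(t)=\E_\theta[(1-w^2)+2(1-p^2)-2(1-pqw)]$, and $\int_0^\infty(1-e^{-tQ})t^{-\nu-1}dt$ is a fixed positive multiple of $Q^\nu$. Therefore
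\begin{equation}\label{eq:mellin}
1-2\rho_\nu=\frac{\int_0^\infty N(t)\,t^{-\nu-1}\,dt}{\int_0^\infty D(t)\,t^{-\nu-1}\,dt}>0.\qquad\blacksquare
\end{equation}

\subsection{Mat\'ern Kernels}\label{sec:matern}

\begin{snugshade}
\begin{corollary}\label{cor:matern}
\textbf{[Mat\'ern Rates]} For the Mat\'ern kernel of order $\nu$, the estimates in Theorem \ref{thm:main}(c) hold. If $\nu<1$, then (A3) holds as well, and $\rho_\nu-\rho(r)\asymp r^{2(1-\nu)}$.
\end{corollary}
\end{snugshade}

\noindent\textbf{Proof Outline:} The inverse gamma tail is a multiple of $v^{-\nu}$ minus a positive remainder. For $\nu<1$ the remainder is integrable, so it contributes a nonzero linear term to $\psi$. Appendix \ref{app:matern} gives the calculation. $\blacksquare$

\subsection{Counterexamples}\label{sec:counter}

The next result shows that the differences between \eqref{eq:printed} and Theorem \ref{thm:main} do not come from our method. It is not used in the proofs above.

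\begin{snugshade}
\begin{result}\label{res:counter}
\textbf{[Failure of \eqref{eq:printed} for $\nu\le2$]} Consider SE mixtures that satisfy (A1).
\begin{enumerate}
\item[(i)] If $\nu=2$ and $T\ge2$, then $r^{-2}(\frac12-\rho(r))\to\infty$ for every such kernel.
\item[(ii)] For every $T$ and every $\nu\in[1,2]$, there is such a kernel for which $\rho(r)\to\frac12$ and \eqref{eq:printed} fails.
\item[(iii)] For every $T$ and every $\nu\in(0,1)$, there is such a kernel for which $\rho(r)$ converges and \eqref{eq:printed} fails. There is another for which $\rho(r)$ has no limit. In both, $V$ has a density $\asymp v^{-\nu-1}$ as $v\to\infty$.
\end{enumerate}
\end{result}
\end{snugshade}

\noindent\textbf{Proof Outline:} Part (i) is monotone convergence in \eqref{eq:compare}. For (ii), multiply a power tail by a slowly growing factor. For (iii), average two Mat\'ern kernels, or modulate a Pareto density periodically in $\log v$. Appendix \ref{app:counter} gives the full proof. $\blacksquare$

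\section{Discussion}

At a single frequency, the cyclic part of the flow is measured by a covariance determinant. The cancellation between the terms that define $\rho$ takes place inside that determinant, before the law of $V$ enters. This is why one estimate handles all regularities, with no moving cutoff, infinite series, or special functions. It also covers isotropic kernels that are not SE mixtures, and laws of $V$ that have no density. Table \ref{tab:summary} records the status of each clause of \cite[Theorem 3]{RS}.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l}
\hline
Clause&Under (A1) alone&Proved here\\ \hline\hline
$\rho_s\le1/2$&true when the limit exists&$\rho(r)<1/2$ for all $r$\\
$\rho_s=1/2$ for $\nu>1$&true&as stated\\
rate for $\nu>2$&true&as stated; the order is exact if $T\ge2$\\
rate for $\nu=2$, $T\ge2$&always false&exact order $r^2|\log r|$ under (A2)\\
rate for $\nu=2$, $T=1$&can fail&holds iff $\PP(V>v)=\cO(v^{-2})$\\
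rate for $1<\nu<2$&can fail&holds iff $\PP(V>v)=\cO(v^{-\nu})$\\
rate for $\nu=1$&can fail&holds, with exact order, under (A2)\\
limit and rate for $\nu<1$&can fail, even under (A2)&hold under (A3), with $\rho_s=\rho_\nu$\\ \hline
\end{tabular}
\caption{Results summary.}\label{tab:summary}
\end{table}

For $\nu\le1$, our added hypotheses are sufficient, and we do not claim that they are necessary. In particular, we have not characterized all kernels with $\nu<1$ that attain the rate in \eqref{eq:printed}.

\section{Appendices}

\subsection{Supplementary Proofs}

\subsubsection{Proof of Corollary \ref{cor:matern}}\label{app:matern}

We first record a refinement of Theorem \ref{thm:main}(d). Suppose that $\psi(u)=cu^\nu+\eta(u)$, where $c>0$ and $\eta(u)=(b+o(1))u^\mu$ as $u\to0$, with $0<\nu<\mu\le1$. The pure power cancels when $\rho_\nu$ is subtracted from \eqref{eq:psi}. Since $\eta(u)/u^\mu$ is bounded on $(0,\infty)$, dominated convergence gives
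\begin{equation}\label{eq:second}
\rho(r)-\rho_\nu
=\frac{\E[\eta(sQ_3)-\eta(sQ_1)-\rho_\nu\,\eta(sQ_2)]}{\E[\psi(sQ_2)]}
=\left(\frac{b\,\E[Q_2^\mu]}{c\,\E[Q_2^\nu]}\,(\rho_\mu-\rho_\nu)+o(1)\right)s^{\mu-\nu}.
\end{equation}

For the Mat\'ern kernel,
\[
\PP(V>v)=\frac{\nu^\nu}{\Gamma(\nu)}\int_0^{1/v}x^{\nu-1}e^{-\nu x}\,dx=av^{-\nu}-\delta(v),
\qquad a=\frac{\nu^{\nu-1}}{\Gamma(\nu)}.
\]
The inequality $0<1-e^{-\nu x}\le\min(1,\nu x)$ gives $0<\delta(v)\le C\min(v^{-\nu},v^{-\nu-1})$. This proves (A2). If $\nu<1$, then $\delta$ is integrable on $(0,\infty)$, so
\[
\psi(u)=u\int_0^\infty e^{-uv}\,\PP(V>v)\,dv
=a\,\Gamma(1-\nu)\,u^\nu-\left(\int_0^\infty\delta(v)\,dv+o(1)\right)u.
\]
This proves (A3). Now apply \eqref{eq:second} with $\mu=1$, $b<0$, and $\rho_1=\frac12>\rho_\nu$. $\blacksquare$

\subsubsection{Proof of Result \ref{res:counter}}\label{app:counter}

(i) Here $k=2$ and $M_1(s)\asymp s$. By \eqref{eq:compare} and monotone convergence,
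\[
s^{-1}\big(\tfrac12-\rho\big)\asymp\E[\min(V,1/s)^2]\longrightarrow\E[V^2]=\infty.
\]

(ii) For $1<\nu\le2$, let $\PP(V>v)=v^{-\nu}\log v$ for large $v$. Then (A1) holds, so $\rho\to\frac12$. But $M_k(s)\ge\PP(V>1/s)$, so $\frac12-\rho$ is at least a positive multiple of $r^{2(\nu-1)}|\log r|$.

For $\nu=1$, let $\PP(V>v)=L(v)/v$ for $v\ge e$, where $L(v)=\exp(\sqrt{\log v})$. This function decreases from $1$ to $0$, and (A1) holds. An antiderivative of $L(v)/v$ is $2(\sqrt{\log v}-1)L(v)$, so \eqref{eq:layer} gives
\[
M_1(s)\asymp s\,L(1/s)\,|\log s|^{1/2}.
\]
Since $L$ increases and $k\ge2$, \eqref{eq:layer} also gives $M_k(s)=\cO(sL(1/s))$. In the other direction, $M_k(s)\ge\PP(V>1/s)=sL(1/s)$. Hence $\frac12-\rho\asymp|\log r|^{-1/2}$.

\medskip
(iii) Since $\rho_\nu<\rho_1$, we can choose $\mu\in(\nu,1)$ with $\rho_\mu>\rho_\nu$. Average the Mat\'ern kernels of orders $\nu$ and $\mu$. The density of $V$ is then $\asymp v^{-\nu-1}$ at infinity. By Appendix \ref{app:matern}, $\psi(u)=cu^\nu+bu^\mu+\cO(u)$ with $b,c>0$. So \eqref{eq:second} gives $\rho(r)-\rho_\nu\asymp r^{2(\mu-\nu)}$. This tends to zero, but is not $\cO(r^{2(1-\nu)})$.

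For the second example, let $\phi=N-(1-2\rho_\nu)D$. Then $|\phi(t)|\le C\min(t,1)$. The function $\phi$ is not identically zero, because $N/D$ tends to $0$ at zero and to $1$ at infinity. Define
\[
\Phi(\beta)=\int_0^\infty\phi(t)\,t^{-\nu-1+i\beta}\,dt.
\]
This is the Fourier transform of the continuous, integrable, nonzero function $x\mapsto\phi(e^x)e^{-\nu x}$. So $\Phi(\beta)\ne0$ for some real $\beta$. By \eqref{eq:mellin}, $\Phi(0)=0$, so $\beta\ne0$.

Give $V$ the density $C_0v^{-\nu-1}(2+\cos(\beta\log v))$ on $v\ge1$. Extending the integral for $\E[\phi(sV)]$ to $0<v<1$ changes it by $\cO(s)$. Substituting $t=sv$ and using $\Phi(0)=0$,
\[
2\big(\rho_\nu-\rho(r)\big)\,\E[D(sV)]=\E[\phi(sV)]=C_0\,s^\nu\,\mathrm{Re}\big(s^{-i\beta}\Phi(\beta)\big)+\cO(s).
\]
Here $\E[D(sV)]\asymp M_1(s)\asymp s^\nu$. The real part takes both values $\pm|\Phi(\beta)|$ at arbitrarily small $s$. Therefore
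\[
\liminf_{r\to0}\rho(r)<\rho_\nu<\limsup_{r\to0}\rho(r).\qquad\blacksquare
\]

\end{document}
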